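# Cascades of Directional Tail Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many variables can be lined up so that each one is strongly tail-directed toward all the later ones. For the limiting coefficient of Garcin and Nicolas (2026), such a cascade can be infinite. At a positive threshold $v$ it cannot. We prove that every cascade of $d$ variables has a link of strength at most $a=\min\{1,\kappa(v)/\log d\}$, where $\kappa$ is an explicit log-sine integral. This bound is asymptotically attained as $d\to\infty$, uniformly in $v\le 1/2$. Under positive quadrant dependence, the optimal strength is asymptotically $a-a^2/2$. We then characterize all the continuous profiles that the coefficient can display across the logarithmic lags of stationary sequences. Finally, we find the order of the optimal strength for typical networks, and for every complete network under negative quadrant dependence.

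## 1 Introduction

Many systems exposed to extreme events come with a natural order. Gauges follow one another along a river, weather stations lie along a storm track, and the observations of a time series are ordered by date. In each case one expects an extreme at one position to say more about later positions than about earlier ones.

Garcin and Nicolas (2026) measure this asymmetry by the directional tail dependence (DTD) of a pair $(X,Y)$. It compares the expected rank of $X$, given that $Y$ lies in a tail of probability $v$, with the same quantity in the other direction. They estimate it at a positive threshold and assemble the significant pairs into a directed network. In their ocean data, wave height points to the average and dominant wave periods, and the average period points to the dominant one. We call such a totally ordered network a *cascade*. Each link is a bivariate quantity, but all links must come from one joint distribution. How long and how strong can a cascade be?

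Work on the coefficient has focused on identification and inference. The conditional expected rank is the causal tail coefficient of Gnecco et al. (2021), and Bücher and Krali (2026) give a limit theory for the whole matrix of its estimates. Compatibility has been studied for joint tail probabilities (Embrechts et al., 2016; Milek, 2026). The largest pointwise asymmetry of a copula is also known (Klement and Mesiar, 2006; Nelsen, 2007; Harder and Stadtmüller, 2014). These results do not say how asymmetric all the pairs can be simultaneously.

The closest results come from other fields. Ramsey's theorem and the theorem of Ryll-Nardzewski (1957) imply that a long enough sequence contains a nearly exchangeable pair; see Trotter and Winkler (1998) for arguments of this kind. Hilbert's inequality gives logarithmic rates in such ordered problems (Kwapień and Pełczyński, 1970), and Srinivasan and Yehudayoff (2023) use it to find the asymptotic discrepancy of the greater-than matrix. We borrow from these last two works the idea of weighting a pair by the inverse of its distance. For our problem, their argument gives a bound of order $1/(\sqrt v\log d)$. That bound is void once $v\ll(\log d)^{-2}$, whereas we show that the true transition occurs at thresholds that are powers of $d$.

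In this paper, we determine the optimal strength of a cascade up to a factor $1+o(1)$, at all thresholds $v\le1/2$, with and without positive quadrant dependence. The upper bound uses the particular form of the DTD, which pairs an indicator with a uniform variable. The law of the Hilbert transform of an indicator is known exactly (Stein and Weiss, 1959), so the best pairing is a rearrangement. The lower bounds come from two constructions: a rotation with random speed, and a multiscale Poisson model.

Section 2 defines cascades, and Section 3 gives their optimal strength. Section 4 characterizes lag profiles. Section 5 treats other networks, and Section 6 concludes. The proofs are in the appendices.

## 2 Cascades of Tail-Directed Variables

Let $X_1,\dots,X_d$ have continuous distribution functions $F_1,\dots,F_d$, and put $U_i=F_i(X_i)$. The DTD of $(X_i,X_j)$ at threshold $v\in(0,1)$ is
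$$\chi_{ij}(v)=\mathbb E[U_i\mid U_j\le v]-\mathbb E[U_j\mid U_i\le v]\in[-1,1].$$
We call the vector positively quadrant dependent (PQD) if the copula $C_{ij}$ of every pair satisfies $C_{ij}(u,z)\ge uz$. Since $C_{ij}(u,z)=C_{ji}(z,u)$, this is equivalent to
$$\mathbb P(U_i\le u,\ U_j>z)\le u(1-z)\qquad\text{for all } i\ne j \text{ and } u\le z. \tag{1}$$
Negative quadrant dependence (NQD) is defined by the reverse inequality. Under PQD, a positive $\chi_{ij}(v)$ is read as a link from $X_i$ toward $X_j$.

**Definition 2.1 (Cascade strength).** For $d\ge2$, let
$$\Delta_d(v)=\sup\ \min_{1\le i<j\le d}\chi_{ij}(v),$$
where the supremum is over all $d$-dimensional copulas. Let $\Delta_d^+(v)$ be the same supremum over PQD vectors.

If $v\to0$ is taken first, length costs nothing. Consider the stationary autoregression $X_t=\beta X_{t-1}+Z_t$, with $0<\beta<1$ and Cauchy innovations. It is PQD, and the formula of Gnecco et al. (2021) for heavy-tailed linear models gives
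$$\lim_{v\to0}\chi_{ij}(v)=\frac{1-\beta^{j-i}}2\ge\frac{1-\beta}{2}\qquad(i<j).$$
For small $\beta$, this is an infinite cascade whose strength is close to $1/2$, the largest value allowed by PQD. We show next that no model displays such a cascade at a positive threshold.

## 3 Optimal Strength of a Cascade

### 3.1 A Universal Inequality

For $h\ge1$, with the convention $0\log0=0$, define
$$w_h=(h+1)\log(h+1)-2h\log h+(h-1)\log(h-1)=\int_0^1\!\!\int_0^1\frac{dx\,dy}{h+y-x}.$$
These weights satisfy $w_h\ge1/h$ and $w_h=1/h+O(h^{-2})$. By telescoping,
$$\sum_{1\le i<j\le d}w_{j-i}=d\log d. \tag{2}$$
We also set
$$\kappa(v)=-\frac1v\int_0^v(1+2v-4x)\log(2\sin\pi x)\,dx,\qquad \lambda(v)=\log\frac{2e}{\pi v},$$
and $\psi(a)=\int_0^1\min\{a,1-t\}\,dt$. Thus $\psi(a)=a-a^2/2$ on $[0,1]$, and $\psi(a)=1/2$ for $a\ge1$.

**Theorem 3.1.** *For every $d\ge2$, every copula and every $v\in(0,1)$,*
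$$\Big|\sum_{i<j}w_{j-i}\,\chi_{ij}(v)\Big|\le d\,\kappa(v). \tag{3}$$
*Moreover,*
$$\Delta_d^+(v)\le\Delta_d(v)\le\frac{\kappa(v)}{\log d}\qquad\text{and}\qquad \Delta_d^+(v)\le\psi\Big(\frac{\lambda(v)}{\log d}\Big).$$

Appendix A contains the proof.

The constant grows slowly as the threshold decreases:
$$\kappa(v)=\log\frac{e}{2\pi v}+v+O(v^2)\qquad(v\to0).$$
For example, $\kappa(1/2)=7\zeta(3)/(2\pi^2)\approx0.43$, $\kappa(0.1)\approx1.57$ and $\kappa(0.01)\approx3.78$. The restriction therefore concerns large systems, and does not bind for the five ocean variables.

For a stationary sequence with $\chi_{0h}(v)\ge0$ at every lag, dividing (3) by $d$ and letting $d\to\infty$ gives
$$\sum_{h\ge1}\frac{\chi_{0h}(v)}h\le\kappa(v).$$
No mixing assumption is needed.

### 3.2 Sharpness and the Role of the Threshold

**Theorem 3.2.** *Let $a=\min\{1,\kappa(v)/\log d\}$. As $d\to\infty$, uniformly in $v\in(0,1/2]$,*
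$$\Delta_d(v)=(1+o(1))\,a\qquad\text{and}\qquad\Delta_d^+(v)=(1+o(1))\Big(a-\frac{a^2}2\Big).$$

Appendix B contains the proof.

At a fixed threshold, both quantities are equivalent to $\kappa(v)/\log d$. Hence, for $v\le1/2$, the constant in (3) cannot be lowered, even among PQD vectors.

The two classes separate when $v=d^{-\alpha}$ with $0<\alpha\le1$. In that case $\Delta_d(v)\to\alpha$ and $\Delta_d^+(v)\to\alpha-\alpha^2/2$. Both quantities are nonincreasing in $d$, so these limits can be inverted. As $v\to0$, the longest cascade of strength $\varepsilon$ has length
$$v^{-1/\varepsilon+o(1)}\quad(0<\varepsilon<1)$$
in general, and
$$v^{-1/(1-\sqrt{1-2\varepsilon})+o(1)}\quad(0<\varepsilon<1/2)$$
under PQD. Both thresholds used by Garcin and Nicolas for a sample of size $n$ are $n^{-1/2+o(1)}$. At those thresholds, the longest PQD cascade of strength $3/8$ has $n^{1+o(1)}$ variables.

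## 4 Lag Profiles

Theorem 3.2 suggests that a threshold $v$ provides a total of about $\log(1/v)$ units of asymmetry, to be spread over the logarithmic lags. We now show that this total can be spread in any way, with either sign.

**Definition 4.1 (Lag profile).** A continuous function $\phi:[0,\infty)\to\mathbb R$ is a *lag profile* if there are stationary sequences $(X^{(v)}_t)_{t\in\mathbb Z}$ with continuous margins whose coefficients satisfy, for every $M>0$,
$$\max_{1\le h\le v^{-M}}\Big|\chi_{0h}(v)-\phi\Big(\frac{\log h}{\log(1/v)}\Big)\Big|\longrightarrow0\qquad(v\to0).$$
It is a *PQD lag profile* if the sequences can be chosen PQD.

**Theorem 4.1.** *A continuous function $\phi$ is a lag profile if and only if*
$$|\phi|\le1\qquad\text{and}\qquad\int_0^\infty|\phi(s)|\,ds\le1.$$
*It is a PQD lag profile if and only if*
$$|\phi|\le\frac12\qquad\text{and}\qquad\int_0^\infty\Big(1-\sqrt{1-2|\phi(s)|}\Big)\,ds\le1.$$

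Appendix C contains the proof.

Inequality (3) alone would let opposite directions at different lags cancel, and the theorem excludes this. The reason is that the tail indicator has an entropy $\log(1/v)$, which decreases as the indicator is averaged over longer blocks. Asymmetry over a range of lags, in either direction, requires a drop in entropy over the same range of block lengths.

## 5 Other Networks

A complete directed network, or tournament, is an antisymmetric $d\times d$ matrix $A$ with off-diagonal entries $\pm1$. Let $\Delta(A,v)$ be the supremum of $\min_{i\ne j}A_{ij}\chi_{ij}(v)$ over all copulas. Let $\Delta^+(A,v)$ and $\Delta^-(A,v)$ be the suprema over PQD and NQD vectors. Under NQD the links are read with the opposite sign, which only replaces $A$ by $-A$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$ and $0<v\le1/12$.*

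*(i) Every tournament satisfies $\Delta^+(A,v)\ge c\min\{1,(dv)^{-1/2}\}$. The proportion of tournaments satisfying $\Delta(A,v)\le C\min\{1,(dv)^{-1/2}\}$ for all such $v$ tends to one as $d\to\infty$.*

*(ii) Every tournament satisfies*
$$c\min\Big\{1,\frac1{d\sqrt v}\Big\}\le\Delta^-(A,v)\le C\min\Big\{1,\frac1{d\sqrt v}\Big\}.$$

Appendix D contains the proof.

Part (i) is an analogue for extremes of the theorem of McGarvey (1953) on majority voting, in the quantitative form studied by Alon (2002). In particular, PQD does not prevent cycles. A typical network is nevertheless much harder to sustain than a cascade. Under NQD, the orientation of the links does not affect the order of the optimal strength.

## 6 Conclusion

At a positive threshold, the links of a DTD network constrain one another. For cascades we found the optimal strength asymptotically, including its constant and the exact cost of positive quadrant dependence. For stationary sequences, a pointwise bound and one integral inequality describe all continuous lag profiles.

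Our extremal models are mixtures that depend on the threshold. They establish sharpness and are not meant as models for data. We leave open the constants in Theorem 5.1, and whether some tournament can be asymptotically stronger than a cascade of the same size.

## A Proof of Theorem 3.1

For a Borel function $f:[0,1]\to[0,1]$, write
$$\chi^f_{ij}=\mathbb E[f(U_i)\mid U_j\le v]-\mathbb E[f(U_j)\mid U_i\le v].$$
With $f_t=\mathbf 1_{(t,1]}$, we have
$$\chi_{ij}(v)=\int_0^1\chi_{ij}^{f_t}\,dt,\qquad\text{and, under PQD,}\quad|\chi_{ij}^{f_t}|\le1-t. \tag{4}$$

On the circle $\mathbb T=\mathbb R/\mathbb Z$, let
$$Kg(x)=\mathrm{p.v.}\int_{\mathbb T}g(y)\,\pi\cot\pi(y-x)\,dy.$$
Thus $Kg=-\pi\tilde g$, where $\tilde g$ is the conjugate function. The operator $K$ is antisymmetric and has norm $\pi$ on $L^2$, and $\int Kg=0$.

**Step 1: a single arc.** Put $H(x)=\log|2\sin\pi x|$, an even function with mean zero. Then
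$$k_v(x):=K\mathbf 1_{[0,v]}(x)=H(x-v)-H(x)=\log|\cos\pi v-\sin\pi v\cot\pi x|.$$
This function decreases on $(0,v)$ and increases on $(v,1)$. It is positive exactly on the arc $((v-1)/2,\,v/2)$. Therefore
$$\tfrac12\|k_v\|_1=\int k_v^+=2\int_0^{v/2}\log\cot\pi x\,dx\le2\int_0^{v/2}\log\frac1{\pi x}\,dx=v\lambda(v). \tag{5}$$

Define $g_v(x)=v-x$ on $[0,v]$ and $g_v(x)=x$ on $(v,1)$. This map preserves Lebesgue measure, and it is comonotone with $k_v$ on each of the two arcs. Changes of variables give
$$\int_0^1x\,k_v(x)\,dx=-\int_0^vH(x)\,dx,\qquad\int_0^v(v-2x)k_v(x)\,dx=-2\int_0^v(v-2x)H(x)\,dx.$$
Adding them, we obtain
$$\int g_vk_v=v\kappa(v). \tag{6}$$

**Step 2: several arcs.** Let $S$ be a finite union of arcs of total length $v$. We claim that the joint law of $(\mathbf 1_S,K\mathbf 1_S)$ under Lebesgue measure depends only on $v$. This is a known form of the Stein–Weiss theorem, and we recall its proof by conformal invariance (compare Davis, 1973).

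Let $G$ be holomorphic in the unit disc, with $G(0)=v$ and real part the Poisson integral of $\mathbf 1_S$. It takes values in the strip $0<\operatorname{Re}z<1$, and its boundary values are $\mathbf 1_S+i\tilde{\mathbf 1}_S$. Let $\Phi$ map the strip conformally onto the disc, with $\Phi(v)=0$. It extends to a homeomorphism of the closed strip onto the closed disc minus two points.

The bounded function $\Phi\circ G$ vanishes at $0$ and has boundary values of modulus one. All its positive powers have mean zero, so these boundary values are uniformly distributed on the unit circle. Applying $\Phi^{-1}$ proves the claim.

By (5), it follows that
$$\int g\,K\mathbf 1_S\le v\lambda(v)\qquad\text{whenever }0\le g\le1. \tag{7}$$
Suppose in addition that $g$ preserves Lebesgue measure and that $S=\{g\le v\}$. On $S$, the functions $g$ and $K\mathbf 1_S$ have the same distributions as $g_v$ and $k_v$ on $[0,v]$. The same holds on the complements. The rearrangement inequality on each part, together with (6), gives
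$$\int g\,K\mathbf 1_S\le v\kappa(v). \tag{8}$$

**Step 3: step functions.** Split $\mathbb T$ into $L$ equal cells, and let $a$ and $b$ take the values $a_i$ and $b_i$ on cell $i$. By antisymmetry,
$$\int a\,Kb=\frac1L\sum_{1\le i<j\le L}w^L_{j-i}(a_ib_j-a_jb_i),\qquad w_h^L=\int_0^1\!\!\int_0^1\frac\pi L\cot\frac{\pi(h+y-x)}L\,dx\,dy. \tag{9}$$
The function $\pi\cot\pi z-1/z+1/(1-z)$ is bounded on $(0,1)$. Hence $w_h^L=w_h-w_{L-h}+O(1/L)$, uniformly in $1\le h<L$. In particular, $w_h^L\to w_h$ for fixed $h$, and
$$(1-h/L)\,w_h^L=1/h+O(h^{-2}+L^{-1}). \tag{10}$$

**Step 4: random vectors.** Concatenate $N$ independent copies of $(U_1,\dots,U_d)$. Let $G_N$ be the step function with these $L=Nd$ values, and let $S_N=\{G_N\le v\}$. Apply (9) to $a=f(G_N)$ and $b=\mathbf 1_{S_N}$. Pairs from different copies contribute zero in expectation, so
$$\mathbb E\int f(G_N)\,K\mathbf 1_{S_N}=\frac vd\sum_{1\le i<j\le d}w^L_{j-i}\,\chi^f_{ij}. \tag{11}$$

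Rank the $L$ values, breaking ties by position. Let $G_N^*$ map the cell of rank $r$ affinely onto $[(r-1)/L,r/L]$. Then $G_N^*$ preserves measure, and $S_N^*=\{G_N^*\le v\}$ is a finite union of arcs.

Let $\delta_N$ be the Kolmogorov distance between the empirical law of the $L$ values and the uniform law. We have $\|G_N-G_N^*\|_\infty\le\delta_N$, and hence $|S_N\triangle S_N^*|\le2\delta_N$. The Glivenko–Cantelli theorem, applied to each of the $d$ coordinates, gives $\delta_N\to0$ almost surely.

Since $K$ is bounded on $L^2$, replacing $S_N$ by $S_N^*$ changes the left side of (11) by $o(1)$. When $f$ is the identity, the same is true of replacing $G_N$ by $G_N^*$. Letting $N\to\infty$ and using (8) and (7), we get
$$\sum_{i<j}w_{j-i}\chi_{ij}(v)\le d\kappa(v),\qquad\sum_{i<j}w_{j-i}\chi^f_{ij}\le d\lambda(v).$$
Reversing the order of the variables completes (3), and (2) gives the bound on $\Delta_d(v)$.

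Under PQD, the average of $\chi_{ij}^{f_t}$ with weights $w_{j-i}/(d\log d)$ is at most $\min\{\lambda(v)/\log d,\,1-t\}$. Integrating over $t$ and using (4) gives the last bound. ∎

## B Proof of Theorem 3.2

It suffices to consider sequences $(d,v)$ with $d\to\infty$ along which $\log(1/v)/\log d$ converges to some $\alpha\in[0,\infty]$.

### B.1 The case $\alpha>0$

Here $v\to0$, so $\kappa(v)\sim\lambda(v)\sim\log(1/v)$ and $a\to\min\{1,\alpha\}$. The upper bounds follow from Theorem 3.1 and $\Delta_d\le1$.

For the lower bounds we use Theorem 4.1, whose proof does not rely on this appendix. Take $0<a'<\min\{1,\alpha\}$ and $1/\alpha<M<1/a'$. Choose a continuous $\phi$ with values in $[0,1]$, equal to $a'$ on $[0,M]$, with integral at most one. Then $\phi$ is a lag profile and $\psi\circ\phi$ is a PQD lag profile. Eventually $d\le v^{-M}$, so $\liminf\Delta_d\ge a'$ and $\liminf\Delta_d^+\ge\psi(a')$. Now let $a'\uparrow\min\{1,\alpha\}$.

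### B.2 The case $\alpha=0$

We first check that $\kappa>0$ on $(0,1/2]$. Write
$$v\kappa(v)=-\int_0^vH(x)\,dx-2\int_0^v(v-2x)H(x)\,dx.$$
The function $H$ increases on $(0,1/2)$ and has integral zero there. The first term is thus nonnegative and the second is positive. By continuity and the behavior at $0$, the functions $\kappa(v)$, $\lambda(v)+3$ and $\log(1/v)$ are comparable on $(0,1/2]$.

In particular, $a\to0$ and $\psi(a)\sim a$. By Theorem 3.1, it remains to prove that $\Delta_d^+(v)\ge(1-o(1))\kappa(v)/\log d$.

**Construction.** Fix $\eta\in(0,1/4)$ and put $\Lambda=\log(d/(\eta^2v))$, so that $\Lambda\sim\log d$. Let $\Theta$ be uniform on $\mathbb T$. Independently, let $\Omega=0$ with probability $\eta$, and otherwise let $\Omega$ have density $1/(\Lambda\omega)$ on $[\eta v/d,1/\eta]$. Set
$$V_i=g_v(\Theta+i\Omega),\qquad i=1,\dots,d.$$
If $V_i$ falls in $[0,\eta v]$ or in $[1-\eta,1]$, let $U_i$ be a fresh uniform draw from that interval. Otherwise let $U_i=V_i$. Each $U_i$ is uniform on $[0,1]$.

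Fix a lag $1\le h<d$. Given $\Omega\ne0$, the variable $h\Omega$ has density $1/(\Lambda s)$ on an interval $[s_-,s_+]$, where $s_-\le\eta v$ and $s_+\ge1/\eta$.

**Quadrant dependence.** Given $\Omega\neq0$, the fractional part $\{h\Omega\}$ has density
$$\frac1\Lambda\sum_{n\ge0:\ s_-\le s+n\le s_+}\frac1{s+n}\le1+\frac1{\Lambda s},\qquad0<s<1.$$
Here we bounded the first term of the sum by $1/s$ and the others by an integral.

Let $\eta v\le u\le z\le1-\eta$. The sets $\{g_v\le u\}$ and $\{g_v>z\}$ are disjoint arcs of lengths $u$ and $1-z$. The integral of either $1/\{y-x\}$ or $1/\{x-y\}$ over their product is at most
$$\int_0^u\!\!\int_0^{1-z}\frac{dy\,dx}{x+y}\le\int_0^u\log\frac1x\,dx=u\log\frac eu.$$
Hence, for $i\ne j$,
$$\mathbb P(V_i\le u,V_j>z)\le(1-\eta)\,u(1-z)\Big(1+\frac{\log(e/(\eta v))}{\eta\Lambda}\Big).$$
Since $\alpha=0$, the right side is eventually at most $u(1-z)$.

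Let $C_{ij}$ be the copula of $(U_i,U_j)$. On the square $[\eta v,1-\eta]^2$ it agrees with the copula of $(V_i,V_j)$, so $C_{ij}(u,z)-uz\ge0$ there. This difference vanishes on the boundary of $[0,1]^2$. It is also affine in each variable on $[0,\eta v]$ and on $[1-\eta,1]$. It is therefore nonnegative everywhere, and the vector is PQD.

**Strength.** Obtain $\bar g$ from $g_v$ by replacing the values in each of the two redrawn intervals by the midpoint of that interval. Then $|\bar g-g_v|\le\eta/2$. The event $\{U_i\le v\}$ equals $\{\Theta+i\Omega\in[0,v]\}$, so
$$\chi_{i,i+h}(v)=\frac{1-\eta}\Lambda\int_{s_-}^{s_+}\frac{\xi(s)}s\,ds,\qquad\xi(s)=\frac1v\int_0^v\big[\bar g(y-s)-\bar g(y+s)\big]\,dy.$$
The function $\xi$ is odd and $1$-periodic, with $|\xi(s)|\le\min\{1,2|s|/v\}$. The partial fraction expansion of the cotangent, followed by (5) and (6), gives
$$\int_0^\infty\frac{\xi(s)}s\,ds=\frac12\int_0^1\xi(s)\,\pi\cot\pi s\,ds=\frac1v\int\bar g\,k_v\ge\kappa(v)-\eta\lambda(v).$$

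The integral over $[0,s_-]$ is at most $2\eta$ in absolute value. The primitive of $\xi$ that vanishes at $s_+$ is bounded by one, so integration by parts bounds the integral over $[s_+,\infty)$ by $\eta$. Thus
$$\Delta_d^+(v)\ge\frac{1-\eta}\Lambda\big(\kappa(v)-\eta(\lambda(v)+3)\big)$$
eventually. Since $(\lambda+3)/\kappa$ is bounded and $\eta$ is arbitrary, the result follows. ∎

## C Proof of Theorem 4.1

Throughout this appendix, $T=\log(1/v)$.

### C.1 Necessity

For a stationary sequence, let $B_k$ be the average of $\mathbf 1_{\{U_t\le v\}}/v$ over $1\le t\le2^k$, and let $e_k=\mathbb E[B_k\log B_k]$. Convexity and stationarity give $T=e_0\ge e_1\ge\dots\ge0$.

**Lemma C.1.** *For every $\gamma>1$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for all $0\le k<l$ and all Borel $f:[0,1]\to[0,1]$,*
$$\Big|\sum_{2^k\le h<2^l}\frac{\chi^f_{0h}}h\Big|\le\gamma(e_k-e_l)+C_\gamma.$$

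*Proof.* We use the sharp form of Zygmund's inequality (Pichorides, 1972): for every $A>2/\pi$ there is $B<\infty$ such that all real $g\in L\log L(\mathbb T)$ satisfy
$$\int|\tilde g|\le A\int|g|\log^+|g|+B.$$
Let $0\le a\le1$, and let $b\ge0$ be bounded with mean $\bar b$. Apply the inequality to $b/\bar b$ with $A=2\gamma/\pi$, and use $x\log^+x\le x\log x+1/e$. This gives
$$\Big|\int a\,Kb\Big|\le\frac12\|Kb\|_1\le\gamma\Big(\int b\log b-\bar b\log\bar b\Big)+C'_\gamma\,\bar b, \tag{12}$$
which is trivial if $\bar b=0$.

Split $\{1,\dots,2^l\}$ into $L=2^{l-k}$ blocks of length $m=2^k$. Let $a$ and $b$ be the step functions formed by the block averages of $f(U_t)$ and of $\mathbf 1_{\{U_t\le v\}}/v$. The right side of (12) has expectation $\gamma(e_k-e_l)+C'_\gamma$. By (9) and stationarity,
$$\mathbb E\int a\,Kb=\sum_{t=1}^{mL-1}c(t)\chi^f_{0t},\qquad c(t)=\sum_{h=1}^{L-1}\Big(1-\frac hL\Big)w_h^L\,\frac{(m-|t-mh|)_+}{m^2}.$$
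The function $c$ is affine between consecutive multiples of $m$. By (10), $c(t)=O(1/m)$ for $t<m$, and
$$c(t)=\frac1t+O\Big(\frac{h^{-2}+L^{-1}}m\Big)\qquad\text{for } mh\le t<m(h+1),\ 1\le h<L.$$
These errors sum to $O(1)$, and $|\chi^f_{0t}|\le1$. ∎

Let $\phi$ be a lag profile. The pointwise bounds in the theorem follow from $|\chi_{0h}|\le1$ and, under PQD, from (4).

Fix $\theta>0$ and an integer $n$, and put $k_r=\lfloor r\theta T/\log2\rfloor$. Along a subsequence of thresholds, the ratios $(e_{k_{r-1}}-e_{k_r})/T$ converge for $1\le r\le n$. Their limits $b_r\ge0$ satisfy $\sum_rb_r\le1$.

Let $\bar\phi_r$ be the mean of $\phi$ on $[(r-1)\theta,r\theta]$. With sums over $2^{k_{r-1}}\le h<2^{k_r}$,
$$\frac1T\sum\frac1h\to\theta,\qquad\frac1T\sum\frac{\chi_{0h}(v)}h\to\theta\bar\phi_r.$$
Apply Lemma C.1, let $v\to0$, and then let $\gamma\downarrow1$. This gives $\theta|\bar\phi_r|\le b_r$.

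Under PQD, apply the lemma to each $f_t$ and combine it with (4). We obtain
$$\theta|\bar\phi_r|\le\int_0^1\min\{b_r,\theta(1-t)\}\,dt=\theta\,\psi(b_r/\theta),$$
and therefore $\theta\big(1-\sqrt{1-2|\bar\phi_r|}\big)\le b_r$.

In both cases, sum over $r$, let $\theta\to0$ with $n\theta=M$ fixed, and then let $M\to\infty$.

### C.2 Sufficiency

Put $a(s)=|\phi(s)|$ in the general case and $a(s)=1-\sqrt{1-2|\phi(s)|}$ in the PQD case. Thus $0\le a\le1$ and $\int_0^\infty a\le1$. Extend $\phi$ and $a$ to $s<0$ by their values at $0$.

Fix $M>0$ and $\eta\in(0,1/4)$. By a diagonal argument, it suffices to construct, for all small $v$, a sequence whose error in Definition 4.1 is $O(\eta)$, with an absolute constant.

**Levels.** For a mesh $\theta\in(0,1)$ and a shift $\tau\in[0,1]$, set
$$s_r=(r-\tau)\theta,\qquad a_r=(1-3\eta)\,a(s_r),\qquad0\le r\le n=\lceil M/\theta\rceil.$$
Fix $\theta$ so small that $\phi$ varies by at most $\eta$ on subintervals of $[-1,M+1]$ of length $\theta$, and that
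$$\theta\Big(1+\sum_ra_r\Big)\le1-\eta\qquad\text{for all }\tau. \tag{13}$$
This is possible by convergence of Riemann sums. All $o(1)$ terms below refer to $v\to0$ and are uniform in the lag.

Draw $\tau$ uniformly. Then draw a set $R$ of levels with $\mathbb P(r\in R\mid\tau)=a_r$ and $|R|\le1+\sum_ra_r$. To do so, lay intervals of lengths $a_r$ end to end and keep those that meet a uniformly shifted copy of $\mathbb Z$.

**Cores and wings.** Put $\ell_r=v^{-s_r}$ and $\ell_r'=\ell_rv^{-\theta}/T$, so that $\ell_r'\ge\ell_r$ for small $v$. Given $(\tau,R)$, let $\Pi_r$ be independent Poisson processes on $\mathbb R$ with intensities $v^\theta/\ell_r$. If $\phi(s_r)\ge0$, we say that $t\in\mathbb Z$ is

- in *core* $r$ if $\Pi_r$ meets $(t-\ell_r,t]$;
- in *wing* $r$ if $\Pi_r$ meets $(t,t+\ell'_r]$.

If $\phi(s_r)<0$, reflect both windows about $t$. A given point is in core $r$ with probability $q=1-e^{-v^\theta}\ge v^\theta/2$. Let $S$ be the intersection of the cores $r\in R$, with $S=\mathbb Z$ if $R$ is empty.

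**Values.** Let $\beta_r=\eta$ in the general case and $\beta_r=a_r+\eta$ in the PQD case. Then $\eta\le\beta_r\le1-2\eta$. Call $t$ *high of type $r$* if $t\notin S$ and $r$ is the smallest level of $R$ whose wing contains $t$. Given all the above, draw the $V_t$ independently and uniformly from

- $[0,v]$, if $t\in S$;
- $[1-\beta_r,1]$, if $t$ is high of type $r$;
- $[\eta,2\eta]$, otherwise.

Let $\mathcal A$ be an event whose conditional probability, given everything so far, is $(1-2\eta)vq^{-|R|}$. By (13), this is at most $2^{n+1}v^\eta$. Take $v<\eta$ so small that this bound is at most $\eta^3$.

The measure $\mathbb P(\mathcal A,\,V_0\in\cdot)$ has density $1-2\eta$ on $[0,v]$ and at most $\eta^2$ elsewhere. We can therefore choose an independent variable $W$ such that
$$U_t=V_t\ \text{ on }\mathcal A,\qquad U_t=W\ \text{ on }\mathcal A^c$$
has uniform margins. The sequence $(U_t)$ is stationary.

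**The view from a tail event.** Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal A,\,0\in S)$. The probability $\mathbb P(\mathcal A,\,0\in S\mid\tau,R)=(1-2\eta)v$ is constant, so $(\tau,R)$ keeps its law under $\mathbb Q$. Given $(\tau,R)$, the processes $\Pi_r$ with $r\in R$ remain independent, each conditioned on $0$ being in its core.

Fix $h\ge1$ and put $\sigma=(\log h)/T$. With probability $1-o(1)$, the distance from $\sigma$ to $(\mathbb Z-\tau)\theta$ exceeds $(\log T)/T$. Each level $r$ then falls in one of three cases:
$$\text{(a) } h<\ell_r/T,\qquad\text{(b) } T\ell_r<h<\ell'_r,\qquad\text{(c) } h>T^2\ell'_r.$$
Case (b) means that $s_r<\sigma<s_r+\theta$. It holds for at most one level, denoted $r^*$, and for exactly one if $\sigma\le M$.

Take $r\in R$ with $\phi(s_r)\ge0$; the other sign is symmetric. The conditioning affects only $\Pi_r\cap(-\ell_r,0]$. A window of length $\ell_r'$ disjoint from $(-\ell_r,0]$ is hit with probability at most $1/T$. This has the following consequences.

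- The point $h$ is in wing $r$ with probability at most $1/T$. The same holds for $-h$ in case (c).
- In case (a), the point $-h$ is in wing $r$ with probability at most $v^\theta h/(\ell_rq)+1/T\le3/T$.
- In case (b), the wing window of $-h$ contains $(-\ell_r,0]$, so $-h$ is in wing $r$. Its core window is disjoint from $(-\ell_r,0]$, so $-h\in S$ with probability at most $q=o(1)$.

The number of levels is fixed. Hence the following holds outside an event of $\mathbb Q$-probability $o(1)$:

$(*)$ If $r^*$ exists and belongs to $R$, exactly one of $-h$ and $h$ is high, and its type is $r^*$. That point is $-h$ if $\phi(s_{r^*})\ge0$, and $h$ otherwise. In all other cases, neither point is high.

**The profile.** Values at points that are not high are at most $2\eta$, and $U_{-h}=U_h$ on $\mathcal A^c$. For $\sigma\le M$, stationarity and $(*)$ give
$$\begin{aligned}\chi_{0h}(v)&=(1-2\eta)\,\mathbb E_{\mathbb Q}[V_{-h}-V_h]\\&=\mathbb E\big[\operatorname{sgn}\phi(s_{r^*})\;a_{r^*}(1-\beta_{r^*}/2)\big]+O(\eta)+o(1)\\&=\phi(\sigma)+O(\eta)+o(1).\end{aligned}$$
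The last line uses $|\phi|=a$ in the general case and $|\phi|=a-a^2/2$ in the PQD case.

**Quadrant dependence.** In the PQD case we check (1). For $t\ne0$ and $u\le z$,
$$\mathbb P(U_0\le u,\,U_t>z)=\mathbb P(\mathcal A,\,V_0\le u,\,V_t>z).$$
If $z<2\eta$, this is at most $(1-2\eta)u\le u(1-z)$.

If $z\ge2\eta$, the event $V_t>z$ forces $t$ to be high. Since $a_r/\beta_r\le1/(1+\eta)$, statement $(*)$ gives, for small $v$,
$$\mathbb Q(V_t>z)\le(1-z)\Big(\frac1{1+\eta}+\frac{o(1)}\eta\Big)\le1-z.$$
Under $\mathbb Q$, the variable $V_0$ is uniform on $[0,v]$ and independent of $V_t$. The event $0\in S$ thus contributes at most $(1-2\eta)u(1-z)$.

When $0\notin S$ and $t$ is high, both values have conditional densities at most $1/\eta$. This contributes at most $\eta^3\eta^{-2}u(1-z)$. The two contributions sum to at most $u(1-z)$. ∎

## D Proof of Theorem 5.1

**Upper bounds.** Let $I_j=\mathbf 1_{\{U_j\le v\}}$ and $c_{ij}=\operatorname{Cov}(U_i,I_j)$, so that $v\chi_{ij}(v)=c_{ij}-c_{ji}$. By the Cauchy–Schwarz inequality,
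$$v\sum_{i<j}A_{ij}\chi_{ij}(v)=\mathbb E\sum_{i,j}A_{ij}\Big(U_i-\frac12\Big)I_j\le\|A\|\,d\sqrt{v/12}.$$
A $d\times d$ matrix with independent centered entries bounded by one has operator norm $O(\sqrt d)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Apply this to the upper triangle of a uniformly random $A$. Together with $|\chi_{ij}|\le1$, this gives the upper bound in (i).

Under NQD, we have $c_{ij}\ge0$, $\operatorname{Cov}(U_i,U_j)\le0$ and $\operatorname{Cov}(I_i,I_j)\le0$ for $i\ne j$. Also $c_{ii}\ge-v/2$. Therefore
$$v\sum_{i<j}|\chi_{ij}(v)|\le\sum_{i\ne j}c_{ij}\le\operatorname{Cov}\Big(\sum_iU_i,\sum_jI_j\Big)+\frac{dv}2\le d\sqrt{v/12}+\frac{dv}2\le d\sqrt v,$$
which gives the upper bound in (ii).

**Lower bound in (i).** Let $J_1,\dots,J_d$ be independent Bernoulli variables with parameter $p=4v\le1/3$. Put
$$b=(1+dp)^{-1/2},\qquad Z_i=b\sum_{j\ne i}A_{ij}(J_j-p),\qquad q_i=\frac14+\frac{\sin Z_i-\mathbb E\sin Z_i}8\in\Big[0,\frac12\Big].$$
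Given $J$, draw the $V_i$ independently. If $J_i=1$, let $V_i$ be uniform on $[0,v]$. Otherwise, let it be uniform on $[1/2,1]$ with probability $q_i$, and uniform on $[1/4,1/2]$ with probability $1-q_i$.

Set $U=V$ on an independent event $\mathcal A$ of probability $1/8$. The measure $\mathbb P(\mathcal A,\,V_i\in\cdot)$ does not depend on $i$ and has density at most $1/2$. On $\mathcal A^c$, give all the $U_i$ a common value whose law makes the margins uniform.

For $z\le1/2$, condition (1) follows from the density bound. For $z>1/2$, it follows from conditional independence and $\mathbb P(V_j>z\mid J)\le1-z$. So $U$ is PQD.

Since $Z_i$ does not involve $J_i$,
$$\chi_{ij}(v)=\frac{3(1-p)}{128}(D_{ij}-D_{ji}),\qquad D_{ij}=\mathbb E[\sin Z_i\mid J_j=1]-\mathbb E\sin Z_i.$$
Let $Z_{ij}$ be $Z_i$ without its $j$-th term. Then
$$D_{ij}=(1-p)\,bA_{ij}\int_{-p}^{1-p}\mathbb E\cos(Z_{ij}+bA_{ij}x)\,dx.$$
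The integrand is at least $1-b^2(dp+1)/2=1/2$. Hence $A_{ij}\chi_{ij}(v)\ge3(1-p)^2b/128\ge b/96$, as required.

**Lower bound in (ii).** Let $k=\min\{d,\lfloor(3v)^{-1/2}\rfloor\}\ge2$, so that $2k(k+1)v\le3k^2v\le1$. For a group of $k$ indices, draw signs $\sigma_i$ and at most one marked index as follows.

- For each $j$, with probability $v$: mark $j$, set $\sigma_j=-1$, set $\sigma_i=1$ whenever $A_{ij}=1$, and draw the other signs fairly.
- For each $j$, with a further probability $v$: draw the signs in the same way, reverse them all, and mark nothing.
- With the remaining probability $1-2kv$: give the sign $+1$ to a uniformly chosen set of $\lfloor k/2\rfloor$ indices and $-1$ to the others, multiply all signs by one fair sign, and mark nothing.

Given these choices, draw the $U_i$ independently. The marked variable is uniform on $[0,v]$. Any other is uniform on $[v,1/2]$ if $\sigma_i=-1$, and on $[1/2,1]$ if $\sigma_i=1$. Each sign is fair, so the margins are uniform.

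Each copula $C_{ij}$ is bilinear on the cells of the grid $\{0,v,1/2,1\}^2$, so NQD needs checking only at the nodes. We have $C_{ij}(v,v)=0$, and both $C_{ij}(v,1/2)$ and $C_{ij}(1/2,v)$ are at most $v/2$. In the third case above, two signs have correlation at most $-1/k$. Hence
$$4C_{ij}(1/2,1/2)-1=\mathbb E[\sigma_i\sigma_j]\le2kv-\frac{1-2kv}k\le0.$$
The group is therefore NQD. If $A_{ij}=1$, then $\chi_{ij}(v)=3/4-(1/2+v/4)=(1-v)/4$.

Finally, choose $\lfloor d/k\rfloor$ disjoint groups of size $k$ uniformly at random. Use this construction independently in each group, and make the remaining variables independent and uniform. Every pair has a mixture of NQD copulas, so it is NQD. It lies within one group with probability at least $k/(4d)$. Thus $A_{ij}\chi_{ij}(v)\ge(1-v)k/(16d)$, which is at least $c\min\{1,1/(d\sqrt v)\}$. ∎
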